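# HOW MANY SAMPLES IS A NOISY GRAPH WORTH? THE SHARP LOW-DEGREE THRESHOLD FOR GRAPH-GUIDED SPARSE LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine, with the exact constant, how many regression samples a noisy graph on the features saves. In our model about $d^\theta$ of the $d$ features are relevant, and they form a hidden community with edge signal-to-noise ratio $d^{-\alpha}$, where $0\le\alpha<\theta<1$. We find an explicit boundary $r^*(\theta,\alpha)$ for the normalized sample size. Above it, a linear-time estimator recovers the support exactly, with no lower bound on the nonzero coefficients. Below it, no low-degree estimator improves asymptotically on the zero vector, even if it may process the response and all marginal correlations arbitrarily. This lower bound holds up to degree $d^{\alpha-o(1)}$. Consequently, a graph and a data set that are each useless to low-degree estimators can together give exact recovery. When the community is a planted clique, the boundary for recovery is the Ingster–Donoho–Jin boundary for detection.

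## 1 INTRODUCTION

Graph-guided sparse learning rests on the expectation that a network over the features can take the place of missing samples. Anonymous (n.d.) makes the case that the network should inform only the *support* of the coefficient vector, since related features may have unrelated coefficients. That work tests the idea on a Gaussian design with a random two-block graph and observes gains at small sample sizes. It leaves open how large the gain can be for a tractable method.

We answer this question for the following ensemble. Fix $\theta\in(0,1)$, $\gamma>0$, and a probability law $\nu$ with bounded support, no atom at zero, and second moment one. Let $b\ge1$ be the largest absolute value in its support. Let $k=d^{\theta+o(1)}$ and $\pi=k/d$. Draw $\xi_1,\dots,\xi_d$ independently from $(1-\pi)\delta_0+\pi\nu$, and put $u_i=\mathbf 1\{\xi_i\ne0\}$ and $S=\operatorname{supp}\xi$. We observe

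$$y=Xw+\epsilon,\qquad w=\xi/\sqrt k,\qquad \epsilon\sim\mathcal N(0,\gamma^2I_n),\tag{1}$$

together with the design $X\in\mathbb R^{n\times d}$, which has independent $\mathcal N(0,1)$ entries. We also observe an adjacency matrix $A$. Given $\xi$, its edges are independent of each other and of $(X,y)$, with

$$\Pr[A_{ij}=1\mid\xi]=q+\sigma(u_i+u_j)+\Delta u_iu_j.\tag{2}$$

Every two-block graph has the form (2). Throughout, $q>0$ is bounded away from $1$, and

$$0\le\Delta=O(q),\qquad \sigma=o(q),\qquad d\sigma^2/q=o(\log d).\tag{3}$$

The last condition prevents $\sigma$ from revealing the support through the degrees. The ensemble includes:

- **Planted dense subgraph:** $\sigma=0$. The planted clique has $q=\Delta=1/2$.
- **Degree-balanced community:** $\sigma=-\pi\Delta$, subject to (3). The support has a dense interior and a sparse boundary, and all expected degrees agree.
- **Symmetric blocks:** $\Delta=-2\sigma$, subject to (3). This is the edge pattern used by Anonymous (n.d.).

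We measure the graph by $\lambda=\Delta^2/q$ and the sample size by a constant $r>0$:

$$n=(2r+o(1))\,\frac{1+\gamma^2}{b^2}\,k\log d.\tag{4}$$

For $\lambda=d^{-\alpha+o(1)}$ with $0\le\alpha\le\theta$, we prove that the threshold is

$$r^*(\theta,\alpha)=\begin{cases}0,&\alpha\le2\theta-1,\\[2pt] \dfrac{1+\alpha-2\theta}{2},&2\theta-1\le\alpha\le\dfrac{4\theta-1}{3},\\[6pt] \left(\sqrt{1-\alpha}-\sqrt{\theta-\alpha}\right)^2,&\dfrac{4\theta-1}{3}\le\alpha\le\theta.\end{cases}\tag{5}$$

### 1.1 RELATED WORKS

Two lines of work lead to this problem. The first designs estimators that use a graph. Building on Pilanci et al. (2015), Anonymous (n.d.) adds a Laplacian penalty $\mu u^\top Lu$ to the Boolean relaxation of sparse regression and proves exactness on a random ensemble. That guarantee cannot exhibit a saving. Its exactness condition asks that the numbers $c_i-2\mu(Lu)_i$, with $c_i$ independent of $\mu$, lie above a common level on $S$ and below it off $S$. Since $(Lu)_i\ge0$ on $S$ and $(Lu)_i\le0$ off $S$, the condition for $\mu>0$ implies the condition for $\mu=0$. Moreover, when $k=o(d)$ and the two edge densities of that ensemble are distinct constants, the degrees alone reveal $S$.

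Nandy & Sen (2023) introduced the joint model with $\sigma=0$. For $k$ and $n$ proportional to $d$, they analyze message passing, compute the mutual information, and point to possible computational gaps. Saad & Nosratinia (2020) study a hidden community with independent side information at each vertex.

The second line proves lower bounds for low-degree polynomials. Schramm & Wein (2022) developed this framework for estimation. Sohn & Wein (2025) obtained the sharp threshold for planted dense subgraph *alone*, which corresponds to the line $\alpha=2\theta-1$ in (5); see also Li (2026). Bandeira et al. (2022) obtained the sharp threshold for *detection* in sparse regression alone. Buhai et al. (2024) relate the hardness of regression to negatively spiked covariance. To our knowledge, no sharp computational threshold was known for the joint problem at sublinear sparsity. Separate lower bounds cannot supply one, because the joint problem can be easy when both parts are hard.

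Our lower bound builds on the dual certificates of Sohn & Wein (2025), which are indexed by connected subgraphs. We extend that idea to a non-product posterior, to features that the data have already identified, and to the dependence within the design. Our estimator combines degree counting (Kučera, 1995) with the threshold scan of higher criticism (Donoho & Jin, 2004).

### 1.2 A MOTIVATING EXAMPLE

Let $k=d^{0.4}$, let the nonzero coefficients be $\pm1/\sqrt k$, and let the relevant features form a planted clique at density $1/2$. The clique is far below the size $\sqrt d$ at which polynomial-time methods are known to find it. Without the graph, thresholding the correlations $|X_j^\top y|$ needs $r>0.6$.

One could discard features of low correlation while keeping nearly all of $S$, as in sure screening (Fan & Lv, 2008). This leaves about $d^{1-r}$ features, and the clique becomes visible among them when $r>0.2$.

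It is better to discard almost all of $S$ as well. At $r=0.1$, a cutoff at twice the typical correlation of a relevant feature keeps about $d^{0.6}$ features, of which $d^{0.3}$ are relevant. This is exactly the square-root scale. For any larger $r$, each relevant feature, whether discarded or not, has a visible excess of neighbors among the survivors. The graph thus divides the sample size by six. Theorem 3.1 shows that no low-degree estimator gains a larger factor.

### 1.3 CONTRIBUTIONS

1. **Algorithm:** For $\alpha<\theta$ and $r>r^*$, we recover $S$ exactly in time $O(nd+d^2)$. The only model parameter the algorithm uses is $q$.
2. **Matching lower bound:** For $r<r^*$, low-degree estimators have asymptotically trivial error for both the support and the coefficients. The class we rule out is larger than the usual one, and it contains estimators with vanishing error when $\alpha<\theta$ and $r>r^*$.
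3. **Proof technique:** We condition on the marginal correlations and treat the graph and the remaining design in one cluster expansion. The expansion is controlled by the quantity that governs the algorithm, which is why the constants match.

## 2 RANKED NEIGHBOR COUNTING FOR GRAPH-GUIDED SPARSE LEARNING

Section 2.1 derives the boundary (5) from the marginal correlations. Section 2.2 gives the estimator and its guarantee. All limits are as $d\to\infty$. An event holds *with overwhelming probability* if it fails with probability $d^{-\omega(1)}$.

### 2.1 THE MARGINAL SCORES AND THE BOUNDARY

Define

$$z=\frac{X^\top y}{\|y\|},\qquad m=\sqrt{\frac{n}{(1+\gamma^2)k}},\qquad\text{so that}\quad mb=\sqrt{(2r+o(1))\log d}.$$

The score $z_j$ is close to $m\xi_j$ plus standard Gaussian noise. The cutoff $|z_j|\ge x\sqrt{2\log d}$ therefore keeps about $d^{K(x)}$ relevant and $d^{N(x)}$ irrelevant features, where

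$$K(x)=\theta-(x-\sqrt r)_+^2,\qquad N(x)=1-x^2.$$

Counting neighbors among the survivors has squared signal-to-noise ratio about $\lambda d^{2K-\max(K,N)}$. The best exponent is

$$\varphi(r)=\max_{x\ge0}\ \min\{K(x),\,2K(x)-N(x)\}.\tag{6}$$

**Lemma 2.1.** *Let $0\le\alpha\le\theta$. If $0<r<r^*(\theta,\alpha)$, then $r<1-\theta$ and $\varphi(r)<\alpha$. If $\alpha<\theta$ and $r>r^*(\theta,\alpha)$, then $\varphi(r)>\alpha$.*

The proof is in Section A of the supplementary material.

### 2.2 THE ESTIMATOR AND CONDITIONS FOR EXACTNESS

Let $T_\ell$ consist of the $\ell$ features with the largest $|z_j|$. Put

$$W_i(\ell)=\sum_{j\in T_\ell\setminus\{i\}}(A_{ij}-q),\qquad \tau_\ell=\sqrt{q\ell}\,\log d+\log^2d,$$

and return

$$\widehat S=\{i:\ W_i(\ell)>\tau_\ell\ \text{ for some }1\le\ell\le d\}.\tag{7}$$

Running sums compute (7) in time $O(nd+d^2)$.

We compare this estimator with the following class. Let $\mathcal P_D$ consist of the polynomials of degree at most $D$ in the entries of $(X,A)$ whose coefficients are **arbitrary measurable functions of $(y,X^\top y)$**. It contains every degree-$D$ polynomial in $(X,y,A)$. It also permits any screening or reweighting by marginal correlations before the polynomial is applied. Define

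$$\mathrm{MMSE}_D(u)=\inf_{f_1,\dots,f_d\in\mathcal P_D}\frac{\mathbb E\|f-u\|^2}{k},\qquad \mathrm{MMSE}_D(w)=\inf_{f_1,\dots,f_d\in\mathcal P_D}\mathbb E\|f-w\|^2.$$

The zero estimator has error $1$ in both cases.

**Theorem 2.2 (Exact recovery).** *Let $0\le\alpha<\theta$, $\lambda\ge d^{-\alpha-o(1)}$, and $r>r^*(\theta,\alpha)$. Then $\widehat S=S$ with overwhelming probability. Moreover, there is a constant $D_0$ such that $\mathrm{MMSE}_{D_0}(u)\to0$ and $\mathrm{MMSE}_{D_0}(w)\to0$.*

The proof is in Section C. The law $\nu$ enters the sample size only through its *largest* magnitude $b$. The data locate a few strong features, and the graph then locates all the others, however weak.

## 3 THEORETICAL LIMITS ON ENSEMBLES OF RANDOM INSTANCES

Our main result shows that the sample size in Theorem 2.2 cannot be lowered by any constant factor within $\mathcal P_D$.

**Theorem 3.1 (Lower bound).** *Let $0\le\alpha\le\theta$, $\lambda\le d^{-\alpha+o(1)}$, and $0<r<r^*(\theta,\alpha)$. Suppose that $D=D(d)\ge1$ satisfies*

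$$\lambda D=o(\log^2d),\qquad D\log d=o(k).\tag{8}$$

*Then $\mathrm{MMSE}_D(u)\to1$ and $\mathrm{MMSE}_D(w)\to1$.*

The proof is in Section D. The two theorems give an all-or-nothing transition.

**Corollary 3.2 (Sharp threshold).** *Let $0\le\alpha<\theta$ and $\lambda=d^{-\alpha+o(1)}$. For every $D\to\infty$ satisfying (8),*

$$\lim\mathrm{MMSE}_D(u)=\lim\mathrm{MMSE}_D(w)=\begin{cases}1,&0<r<r^*(\theta,\alpha),\\0,&r>r^*(\theta,\alpha).\end{cases}$$

**Two hard problems combine into an easy one.** Let $2\theta-1<\alpha<\theta$ and $r^*<r<1-\theta$. Estimators in $\mathcal P_D$ that use only the graph fail, by Theorem 3.1 at a smaller value of $r$. Those that use only $(X,y)$ fail, by the same theorem with $\Delta=\sigma=0$ and $\alpha=\theta$. With both inputs, (7) recovers $S$ exactly.

**The threshold is computational.** For $\sigma=0$ and $\alpha<\theta$, exhaustive search finds a hidden community of this size from the graph alone (Hajek et al., 2017). The samples serve to make the search fast. For $\alpha>0$, the degree needed drops from at least $d^{\alpha-o(1)}$ to a constant as $r$ crosses $r^*$. Up to logarithms, our degree bound is the scale $1/\lambda$ that Sohn & Wein (2025) obtain with no samples at all.

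**A clique makes recovery as cheap as detection.** At $\alpha=0$, formula (5) equals $(1-\sqrt\theta)^2$ for $\theta\le1/4$ and $1/2-\theta$ for $1/4\le\theta\le1/2$. This is the boundary for detecting that sparse Gaussian means are present at all (Ingster, 1997; Donoho & Jin, 2004). It is also the curve that Bandeira et al. (2022) find for low-degree detection in regression.

**A weaker graph gives no saving.** If $\lambda\le d^{-\theta+o(1)}$, Theorem 3.1 applies to every $r<1-\theta$. For $r>1-\theta$, a cutoff $x\in(\sqrt{1-\theta},\sqrt r)$ already keeps a positive fraction of $S$ and only $o(k)$ other features. Symmetric blocks satisfying (3) fall in this regime, since they have $\lambda=o(\log d/d)$.

## 4 CONCLUSION

Formula (5) gives the exact rate of exchange between graph quality and sample size for low-degree estimators, and a linear-time method attains it. The lower bound is unconditional for $\mathcal P_D$. For arbitrary polynomial-time algorithms it is evidence of hardness, not a proof. We have not treated correlated designs, or the window $d\sigma^2/q\asymp\log d$ in which the degrees are about as informative as the scores.

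# Supplementary Material

Positive constants $c,C$ may depend on the fixed parameters and may change between lines. We always take $d$ large.

## A PROOF OF LEMMA 2.1

Let $0<r\le1-\theta$. The function $K-N$ is increasing and vanishes at

$$x_0=\frac{1-\theta+r}{2\sqrt r}\ge\sqrt r.$$

For $x\ge x_0$, the minimum in (6) is $K(x)$, which is nonincreasing. For $x\le x_0$, it is $2\theta-1+x^2-2(x-\sqrt r)_+^2$, which increases up to $2\sqrt r$ and then decreases. The maximum is therefore at $\min(2\sqrt r,x_0)$, and

$$\varphi(r)=\begin{cases}2\theta-1+2r,&r\le(1-\theta)/3,\\ 1-(1-\theta+r)^2/(4r),&(1-\theta)/3\le r\le1-\theta.\end{cases}$$

This function increases continuously and strictly from $2\theta-1$ to $\theta$, and equals $(4\theta-1)/3$ at the junction. For $r\ge1-\theta$, the choice $x=\sqrt r$ gives $\varphi(r)=\theta$. Solving $\varphi(r)=\alpha$ on the two branches gives (5). $\square$

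## B CONDITIONING ON THE SCORES

Choose measurably a matrix $O(y)\in\mathbb R^{n\times(n-1)}$ whose columns are an orthonormal basis of $y^\perp$. Set $X'=O(y)^\top X$, so that $X=yz^\top/\|y\|+O(y)X'$. Once $(y,z)$ is fixed, each $f\in\mathcal P_D$ is a polynomial of degree at most $D$ in $(X',A)$.

For $\eta\in\mathbb R^d$ define

$$\kappa(\eta)=\gamma^2k+\|\eta\|^2,\qquad \Sigma_\eta=I-\frac{\eta\eta^\top}{\kappa(\eta)},\qquad M(\eta)=\frac{\sqrt k\,\|y\|-\langle z,\eta\rangle}{\gamma^2k}.$$

**Lemma B.1.**

*(a) Given $(\xi,y,z)$, the rows of $X'$ are independent $\mathcal N(0,\Sigma_\xi)$, and $A$ is independent of $X'$ with law (2). We write $\mathbb E_\xi$ for this law of $(X',A)$.*

*(b) Given $(y,z)$, the density of $\xi$ with respect to its prior is proportional to*
$$\mathcal L(\xi)=\kappa(\xi)^{-(n-1)/2}\exp\left(-\gamma^2kM(\xi)^2/2\right).$$

*(c) There is $g\sim\mathcal N(0,I_d)$, independent of $\xi$, such that $\|z-m\xi-g\|_\infty\le k^{-1/3}$ with overwhelming probability.*

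*(d) For each $\delta>0$ there is $c>0$ such that, with probability at least $1-e^{-ck}$,*
$$\kappa(\xi)\le(1+\delta)(1+\gamma^2)k\quad\text{and}\quad|M(\xi)|\le(1+\delta)m.\tag{9}$$

*Proof.* Fix $\xi$ and write $\kappa=\kappa(\xi)$. The entries of $y$ are independent $\mathcal N(0,\kappa/k)$. Given $y$, the rows of $X$ are independent, and row $a$ has law $\mathcal N(y_a\sqrt k\,\xi/\kappa,\Sigma_\xi)$. Rotating the rows proves (a). It also gives

$$z=\varrho\,\xi+\Sigma_\xi^{1/2}g,\qquad\varrho=\sqrt k\,\|y\|/\kappa=\chi/\sqrt\kappa,$$

where $\chi^2$ is chi-squared with $n$ degrees of freedom, $g$ is standard Gaussian, and $\xi,\chi,g$ are independent.

The density of $(y,z)$ is proportional to $\kappa^{-n/2}(\det\Sigma_\xi)^{-1/2}e^{-R/2}$. Here $\det\Sigma_\xi=\gamma^2k/\kappa$, and

$$R=\frac{k\|y\|^2}{\kappa}+(z-\varrho\xi)^\top\Sigma_\xi^{-1}(z-\varrho\xi)=\|z\|^2+\frac{(\|y\|-\langle z,w\rangle)^2}{\gamma^2}.$$

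The two expressions agree because each is the quadratic form in the density of a single sample, evaluated at $(z,\|y\|)$. This proves (b).

With overwhelming probability,

$$\big|\|\xi\|^2-k\big|\le\sqrt k\log d,\qquad|\chi-\sqrt n|\le\log d,\qquad|\langle\xi,g\rangle|\le\|\xi\|\log d.$$

We have $\Sigma_\xi^{1/2}=I-c'\xi\xi^\top/\|\xi\|^2$ for some $c'\in[0,1]$. Hence $\|z-m\xi-g\|_\infty=O(k^{-1/2}\log^{3/2}d)$, which proves (c).

Finally, $M(\xi)=\varrho-\langle\Sigma_\xi^{1/2}\xi,g\rangle/(\gamma^2k)$. Given $\xi$, the second term is a centered Gaussian of variance at most $1/(\gamma^2k)$. Outside an event of probability $e^{-ck}$, it is at most $1$ in magnitude, and both $\|\xi\|^2/k$ and $\chi^2/n$ lie within any prescribed constant of $1$. Since $m\to\infty$, (d) follows. $\square$

## C PROOF OF THEOREM 2.2

By Lemma 2.1, fix $x$ such that $K=K(x)$ and $N=N(x)$ satisfy $\min(K,2K-N)>\alpha$. Put

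$$T=\{j:|z_j|\ge x\sqrt{2\log d}\},\qquad\bar k=k\Pr\left[|ma+g_1|\ge x\sqrt{2\log d}\right],$$

where $a\sim\nu$ is independent of $g_1\sim\mathcal N(0,1)$. Always $|a|\le b$, and $|a|>b-\delta$ has positive probability for every $\delta>0$. Gaussian tail bounds therefore give $\bar k=d^{K+o(1)}$, with $K>0$.

Moving the cutoff by $k^{-1/3}$ changes these tail probabilities by a factor $1+o(1)$, uniformly in $a$. Lemma B.1(c) and the Chernoff bound now show that, with overwhelming probability,

$$|T\cap S|=(1+o(1))\bar k,\qquad|T|\le d^{\max(K,N)+o(1)}.\tag{10}$$

Condition on $(\xi,X,y)$. Each $W_i(\ell)$ is a sum of independent terms bounded by $1$, with total variance $O(q\ell)$. Its mean differs from $\Delta u_i|(T_\ell\cap S)\setminus\{i\}|$ by at most $2|\sigma|\ell$, which is at most $\tau_\ell/2$ by (3). By Bernstein's inequality, a deviation of $\tau_\ell/2$ has probability at most $2e^{-c\log^2d}$. Thus, with overwhelming probability,

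$$\Big|W_i(\ell)-\Delta u_i\,|(T_\ell\cap S)\setminus\{i\}|\Big|\le\tau_\ell\quad\text{for all }i,\ell.\tag{11}$$

In particular, $\widehat S\subseteq S$.

Since $\Delta=O(q)$, we have $\Delta\ge c\lambda$. By (10),

$$\frac{(\Delta\bar k)^2}{q|T|}\ge d^{\min(K,2K-N)-\alpha-o(1)},\qquad\Delta\bar k\ge d^{K-\alpha-o(1)}.$$

So $\Delta\bar k\ge d^{c_0}\tau_{|T|}$ for some $c_0>0$. As $T=T_{|T|}$, inequality (11) gives $S\subseteq\widehat S$.

For the second claim, choose an integer $D_0\ge1/c_0$ and set

$$f_i=\left(\frac{W_i(|T|)}{\Delta\bar k}\right)^{D_0}\in\mathcal P_{D_0}.$$

On the events above, $f_i=1+o(1)$ uniformly on $S$, and $|f_i|\le1/d$ off $S$. On the same events, $(f_iz_i/m-\xi_i)^2$ is at most $o(1)(1+g_i^2)$ on $S$ and at most $d^{-2}(1+|g_i|)^2$ off $S$.

Always $|f_i|\le d^{D_0}$, and $\mathbb E\|z\|^4\le\mathbb E\|X\|_F^4=d^{O(1)}$. By Cauchy–Schwarz, the exceptional event contributes $o(1)$ to both errors. Hence $f_i$ estimates $u_i$, and $f_iz_i/(m\sqrt k)$ estimates $w_i$, with vanishing normalized total error. $\square$

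## D PROOF OF THEOREM 3.1

We condition on $(y,z)$ and bound the correlation of a polynomial with feature $i$. To do so, we delete from the support a connected cluster containing $i$. The deletion costs the posterior odds of the features in the cluster. Connectivity supplies a small factor for each feature other than $i$. Features with large odds are never deleted.

Set

$$\varepsilon=\frac{\alpha-\varphi(r)}{4}>0,\qquad\delta=\frac{\varepsilon}{40},\qquad\Lambda=\lambda+\frac{n}{k^2}.$$

From $\alpha\le\theta$ and (8),

$$\Lambda\le d^{-\alpha+o(1)},\qquad\Lambda D=o(\log^2d),\qquad D\le n.\tag{12}$$

Write $S_\eta=\operatorname{supp}\eta$. Call $\eta$ *typical* if (9) holds with $\eta$ in place of $\xi$. All vectors $\eta,\zeta,\xi$ below have entries in $[-b,b]$.

### D.1 POSTERIOR ODDS

For $h\ge0$, let

$$\psi(h)=\max_{0\le a\le b}\left(mah-\tfrac12m^2a^2\right)=\tfrac12h^2-\tfrac12(h-mb)_+^2.$$

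Define

$$p_j=\pi e^{\psi(|z_j|)},\qquad H=\{j:p_j>1\},\qquad Q=\sum_j\min(1,p_j)^2.$$

Note that $|H|\le Q$.

**Lemma D.1.** *With probability $1-o(1)$, the pair $(y,z)$ is* good*, meaning that*

$$Q\le d^{\alpha-3\varepsilon},\qquad\|z\|_\infty\le5\sqrt{\log d},\qquad\|y\|^2\le2(1+\gamma^2)n,$$

*and that atypical vectors have posterior probability at most $e^{-ck}$.*

*Proof.* The bound on $\|y\|$ follows from concentration of $\|\xi\|^2$ and $\chi^2$. The last claim follows from Lemma B.1(d) and Markov's inequality.

On the event of Lemma B.1(c), $|z_j|\le Y_j:=|g_j|+mbu_j+1$. Uniformly for $x\in[0,3]$, the expected number of $j$ with $Y_j\ge x\sqrt{2\log d}$ is at most $d^{\max(K(x),N(x))+o(1)}$. At $x=3$ this tends to zero, since $r<1$. So with probability $1-o(1)$ all $Y_j$ are below $3\sqrt{2\log d}$, which proves the bound on $\|z\|_\infty$.

Split $[0,3]$ into $O(\log d)$ intervals of length at most $1/\log d$. If $Y_j/\sqrt{2\log d}$ lies in the interval with left endpoint $x$, then $p_j\le d^{K(x)-N(x)+o(1)}$, because $\psi$ is increasing. On the events just described, this interval contributes to the expectation of $Q$ at most

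$$d^{\max(K,N)+2\min(0,K-N)+o(1)}=d^{\min(K,2K-N)+o(1)}\le d^{\alpha-4\varepsilon+o(1)}.$$

Sum over the intervals and apply Markov's inequality. $\square$

From now on, fix a good $(y,z)$.

**Lemma D.2.** *Let $|S_\eta|\le2k$. Let $\zeta$ have support $U$, disjoint from $S_\eta$, with $1\le\ell=|U|\le D+1$. Then*

$$\Omega(\eta,\zeta):=\left(\frac{\pi}{1-\pi}\right)^{\ell}\frac{\mathcal L(\eta+\zeta)}{\mathcal L(\eta)}\le d^{C\ell}.$$

*If $\eta$ is typical, then $\Omega(\eta,\zeta)\le\prod_{j\in U}\left(d^{\varepsilon/3}p_j\right)$.*

*Proof.* We have $M(\eta+\zeta)=M(\eta)-\langle z,\zeta\rangle/(\gamma^2k)$. Together with $\log(1+x)\ge x/(1+x)$, this gives

$$\log\frac{\mathcal L(\eta+\zeta)}{\mathcal L(\eta)}\le M(\eta)\langle z,\zeta\rangle-\frac{(n-1)\|\zeta\|^2}{2(\kappa(\eta)+\|\zeta\|^2)}.$$

Goodness implies $|M(\eta)|\le(\sqrt k\|y\|+2kb\|z\|_\infty)/(\gamma^2k)=O(\sqrt{\log d})$. This proves the first bound.

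For typical $\eta$, use $\|\zeta\|^2=o(k)$ and $mb\le\sqrt{2\log d}$. The right-hand side is then at most

$$\sum_{j\in U}\left[(1+\delta)m|z_j\zeta_j|-\tfrac12(1-2\delta)m^2\zeta_j^2\right]\le\sum_{j\in U}\big[\psi(|z_j|)+10\delta\log d\big].$$

Since $10\delta=\varepsilon/4$, the second bound follows. $\square$

### D.2 GENERATING SERIES

We take all polynomials to be multilinear in the edge variables $A_e$. Introduce a vector $t_j$ of $n-1$ formal variables for each column $X'_j$. Introduce a formal variable $s_e$ for each pair $e$, with the rule $s_e^2=0$.

A linear functional on polynomials is determined by its coefficientwise value on $\exp(\sum_j\langle t_j,X'_j\rangle+\sum_es_eA_e)$. For $\mathbb E_\eta$, this value is

$$Z_\eta=\exp\left(\frac12\sum_j\|t_j\|^2-\frac{\|\sum_j\eta_jt_j\|^2}{2\kappa(\eta)}+\sum_eP_e(\eta)s_e\right),\tag{13}$$

where $P_e(\eta)$ is the edge probability (2).

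Write a series as $G=\sum G_{\beta,F}\,t^\beta s^F$, over multi-indices $\beta$ and sets $F$ of pairs. Let $G(\partial)$ be the operator obtained by substituting $\partial/\partial X'$ for $t$ and $\partial/\partial A$ for $s$. The functional $f\mapsto\mathbb E_\eta[G(\partial)f]$ has generating series $GZ_\eta$. For $\rho\ge1$, define the seminorm

$$\|G\|_\rho^2=\sum_{|\beta|+|F|\le D}\rho^{|\beta|+|F|}\,\beta!\,q^{-|F|}\,G_{\beta,F}^2.$$

We write $G\prec G'$ if $|G_{\beta,F}|\le G'_{\beta,F}$ for all $\beta,F$. This implies $\|G\|_\rho\le\|G'\|_\rho$.

For a homogeneous polynomial of degree $a$ in $t$, the classical Fischer norm $\sum_\beta\beta!\,G_\beta^2$ equals $a!$ times the squared Euclidean norm of its symmetric coefficient tensor. It is therefore rotation invariant. A linear substitution of operator norm $h$ multiplies it by at most $h^{2a}$.

For sets $U,U'$ that are equal or disjoint, let $E(U,U')$ be the set of pairs of distinct features with one end in each. Put $t_U=\sum_{j\in U}t_j$ and

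$$J(U,U')=\frac{b^2}{\gamma^2k}\langle t_U,t_{U'}\rangle+\Delta\sum_{e\in E(U,U')}s_e.$$

**Lemma D.3.**

*(a) There is a constant $\rho_0$ with the following property. If $|S_\eta|\le2k$, the series $G$ involves no $s_e$ with $e\subseteq S_\eta$, and $\deg f\le D$, then*
$$|\mathbb E_\eta[G(\partial)f]|\le\|G\|_{\rho_0}\,(\mathbb E_\eta f^2)^{1/2}.$$

*(b) $\|GG'\|_\rho\le\|G\|_{2\rho}\|G'\|_{2\rho}$.*

*(c) Let $U,U'$ be equal or disjoint, with sizes $\ell,\ell'$. For fixed $\rho$ and $0\le a\le D$,*
$$\left\|\frac{\langle t_U,t_{U'}\rangle^a}{a!}\right\|_\rho^2\le\frac{(Cn\ell\ell')^a}{a!},\qquad\left\|\frac{J(U,U')^a}{a!}\right\|_\rho^2\le\frac{(C\Lambda\ell\ell')^a}{a!}.$$
*In both families, different powers share no monomial, and powers above $D$ have seminorm zero.*

*Proof.* (a) Terms of degree above $D$ annihilate $f$. Write $X'=\widetilde X\Sigma_\eta^{1/2}$ with $\widetilde X$ standard Gaussian. Passing to derivatives in $\widetilde X$ is a linear substitution in $t$. Its squared operator norm is $\|\Sigma_\eta^{-1}\|\le1+2b^2/\gamma^2$. In these variables, integration by parts gives

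$$\mathbb E_\eta[\partial^\beta\partial^Ff]=\mathbb E_\eta\left[f\cdot\mathrm{He}_\beta(\widetilde X)\prod_{e\in F}\frac{A_e-P_e}{P_e(1-P_e)}\right],$$

where $\mathrm{He}_\beta$ is the monic Hermite polynomial. The multipliers of $f$ are orthogonal, with squared norms $\beta!/\prod_{e\in F}P_e(1-P_e)$. Every pair that occurs has $P_e\in\{q,q+\sigma\}$, so $P_e(1-P_e)\ge cq$. Apply Cauchy–Schwarz.

(b) The coefficient of $t^\beta s^F$ in $GG'$ is a sum over splittings $\beta=\beta_1+\beta_2$ and $F=F_1\sqcup F_2$. Apply Cauchy–Schwarz with the weights $\binom{\beta}{\beta_1}$, whose total over all splittings is $2^{|\beta|+|F|}$. Then use $\beta!/\binom{\beta}{\beta_1}=\beta_1!\,\beta_2!$.

(c) After a rotation, $\langle t_U,t_{U'}\rangle/\sqrt{\ell\ell'}$ is $\langle t_1,t_2\rangle$ or $\|t_1\|^2$. Its $a$-th power divided by $a!$ has $\binom{n-2+a}{a}\le(2n)^a/a!$ monomials, indexed by $\beta\in\mathbb N^{n-1}$ with $|\beta|=a$. Each contributes $1$ to the Fischer norm in the first case, and $(2\beta)!/\beta!^2\le4^a$ in the second. This proves the first bound.

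The $a$-th power of the edge part of $J$, divided by $a!$, has squared seminorm at most

$$\binom{|E(U,U')|}{a}(\rho\lambda)^a\le\frac{(\rho\lambda\ell\ell')^a}{a!}.$$

The two parts of $J$ use disjoint variables, and the terms of the binomial expansion of $J^a$ share no monomial. Summing the products of the two bounds gives $(C\ell\ell'(n/k^2+\lambda))^a/a!$. Finally, every monomial of $J^a$ satisfies $|\beta|/2+|F|=a$, which proves the last assertion. $\square$

We also use the inequality

$$\sum_{a=0}^D\frac{x^a}{a!}\le\sum_{a\ge0}\frac{(xD)^a}{a!^2}\le e^{2\sqrt{xD}}\qquad(x\ge0).\tag{14}$$

### D.3 DELETING A CLUSTER

A monomial *touches* feature $j$ if it contains a coordinate of $t_j$, or some $s_e$ with $j\in e$.

**Lemma D.4.** *Let $|S_\xi|\le2k$ and $i\in S_\xi\setminus H$. Write $\xi^{-U}$ for $\xi$ with the coordinates in $U$ set to zero. There are series $G_{\xi,U}$ such that every $f$ of degree at most $D$ satisfies*

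$$\mathbb E_\xi f=\sum_{\substack{i\in U\subseteq S_\xi\setminus H\\|U|\le D+1}}\mathbb E_{\xi^{-U}}[G_{\xi,U}(\partial)f].\tag{15}$$

*Every monomial of $G_{\xi,U}$ touches all of $U\setminus\{i\}$, and every $s_e$ in it has an endpoint in $U$. For fixed $\rho$ and $\ell=|U|$,*

$$\|G_{\xi,U}\|_\rho^2\le d^{\ell\cdot o(1)}\,\frac{(\ell^2\Lambda)^{\ell-1}}{(\ell-1)!},\tag{16}$$

*where the $o(1)$ is uniform in $\xi$, $U$, and good $(y,z)$.*

*Proof.* Let $\kappa=\kappa(\xi)$. For distinct $j,j'\in S_\xi$, put

$$V_{jj'}=-\frac{\xi_j\xi_{j'}}{\kappa}\langle t_j,t_{j'}\rangle+\Delta s_{jj'},\qquad V_{jj}=-\frac{\xi_j^2}{2\kappa}\|t_j\|^2.$$

By (13),

$$Z_\xi=Z_0\,\exp\Big(\sigma\sum_{j\in S_\xi}\sum_{e\ni j}s_e\Big)\prod_{\substack{j\le j'\\ j,j'\in S_\xi}}e^{V_{jj'}}.$$

We use the Mayer expansion from statistical mechanics. For each pair $e$ of distinct features in $S_\xi\setminus H$, write $e^{V_e}=1+(e^{V_e}-1)$. Multiplying out gives a sum over graphs on $S_\xi\setminus H$. Group these graphs by the vertex set $U$ of the component containing $i$, and sum freely over the edges among the remaining vertices. With $\eta=\xi^{-U}$, this gives

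$$Z_\xi=\sum_{i\in U\subseteq S_\xi\setminus H}G_{\xi,U}Z_\eta,\qquad G_{\xi,U}=G_1G_2G_3G_4,$$

where

$$G_1=\prod_{j\in U}e^{V_{jj}}\sum_{\Gamma\text{ connected on }U}\ \prod_{e\in\Gamma}(e^{V_e}-1),\qquad G_2=\exp\Big(\sum_{j\in U}\sum_{j'\in S_\xi\cap H}V_{jj'}\Big),$$

$$G_3=\exp\Big(\sigma\sum_{j\in U}\sum_{e\ni j}s_e\Big),\qquad G_4=\exp\left(\frac12\Big(\frac1{\kappa(\eta)}-\frac1\kappa\Big)\Big\|\sum_j\eta_jt_j\Big\|^2\right).$$

The factor $G_4$ accounts for the change from $\kappa(\xi)$ to $\kappa(\eta)$ in (13).

Each monomial of $e^{V_e}-1$ touches both ends of $e$, and a connected graph on $U$ has at least $\ell-1$ edges. So every monomial of $G_{\xi,U}$ touches all of $U\setminus\{i\}$ and has degree at least $\ell-1$. Terms with $\ell>D+1$ therefore annihilate $f$, which proves (15). The claim about the variables $s_e$ is clear from the formulas.

By two applications of Lemma D.3(b), $\|G_{\xi,U}\|_\rho\le\prod_{h=1}^4\|G_h\|_{4\rho}$. We bound the four factors in turn.

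*First factor.* Expand the exponentials in $G_1$. The result is the sum of $\prod_{j\le j'}V_{jj'}^{a_{jj'}}/a_{jj'}!$ over connected multigraphs on $U$, with loops allowed. Each such multigraph has at least $\ell-1$ edges. Since $\kappa\ge\gamma^2k$,

$$G_1\prec\sum_{a\ge\ell-1}\frac{J(U,U)^a}{a!}.$$

Lemma D.3(c), the inequality $a!\ge(\ell-1)!\,(a-\ell+1)!$, and (14) give

$$\|G_1\|_{4\rho}^2\le\sum_{a=\ell-1}^D\frac{(C\ell^2\Lambda)^a}{a!}\le\frac{(C\ell^2\Lambda)^{\ell-1}}{(\ell-1)!}\,e^{C\ell\sqrt{\Lambda D}}.$$

*Second factor.* We have $G_2\prec\exp J(U,S_\xi\cap H)$ and $|H|\le Q$. Hence $\|G_2\|_{4\rho}^2\le e^{C\ell\Lambda Q}$.

*Third factor.* We have $G_3\prec\prod_{e:\,e\cap U\ne\emptyset}(1+2|\sigma|s_e)$, a product over at most $\ell d$ pairs. Hence $\|G_3\|_{4\rho}^2\le e^{C\ell d\sigma^2/q}$.

*Fourth factor.* Since $0\le1/\kappa(\eta)-1/\kappa\le C\ell/k^2$, we have $G_4\prec\exp(C\ell k^{-2}\|t_{S_\eta}\|^2)$. As $|S_\eta|\le2k$, Lemma D.3(c) and (14) give

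$$\|G_4\|_{4\rho}^2\le\sum_{a\le D}\frac{(C\ell^2n/k^2)^a}{a!}\le e^{C\ell\sqrt{\Lambda D}}.$$

By (12), goodness, and (3), each of $\sqrt{\Lambda D}$, $\Lambda Q$, and $d\sigma^2/q$ is $o(\log d)$. Multiplying the four bounds proves (16). $\square$

### D.4 SUMMING OVER CLUSTERS

Let $v(a)$ be either $\mathbf 1\{a\ne0\}$ or $a$. These choices correspond to estimating $u$ and $\sqrt k\,w$. In both cases $v(0)=0$ and $|v|\le b$ on $[-b,b]$. Let $\mu$ be the posterior given $(y,z)$, restricted to $\{|S_\xi|\le2k\}$ and not renormalized.

Fix $i\notin H$ and a polynomial $f$ of degree at most $D$. Multiply (15) by $v(\xi_i)$ and integrate against $\mu$. In the term indexed by $U$, write $\xi=\eta+\zeta$ with $\eta=\xi^{-U}$. On $\{U\subseteq S_\xi\}$, the prior of $\xi$ equals $(\pi/(1-\pi))^{|U|}$ times the product of $\nu^{\otimes U}(d\zeta)$ and the prior of $\eta$ restricted to $\{\eta_U=0\}$. Lemma B.1(b) therefore gives

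$$\int v(\xi_i)\,\mathbb E_\xi f\ \mu(d\xi)=\int\mathbb E_\eta[\mathcal G_{i,\eta}(\partial)f]\ \mu(d\eta),\tag{17}$$

where

$$\mathcal G_{i,\eta}=\sum_U\mathcal G_{i,\eta}^U,\qquad\mathcal G_{i,\eta}^U=\int v(\zeta_i)\,\Omega(\eta,\zeta)\,G_{\eta+\zeta,U}\ \nu^{\otimes U}(d\zeta).$$

The sum runs over sets $U\ni i$ that are disjoint from $H\cup S_\eta$ and satisfy $|U|\le\min(D+1,\,2k-|S_\eta|)$. It may be empty.

A monomial of degree $a$ touches at most $2a$ features. It can occur in $\mathcal G_{i,\eta}^U$ only if it touches all of $U\setminus\{i\}$, so it occurs for at most $4^a$ sets $U$. Cauchy–Schwarz, applied to each coefficient, gives

$$\|\mathcal G_{i,\eta}\|_{\rho_0}^2\le\sum_U\|\mathcal G_{i,\eta}^U\|_{4\rho_0}^2.\tag{18}$$

Suppose first that $\eta$ is typical. Since every $U$ avoids $H$,

$$\sum_{|U|=\ell}\ \prod_{j\in U}p_j^2\le p_i^2\,\frac{Q^{\ell-1}}{(\ell-1)!}.$$

Combine this with (18), the triangle inequality in $\zeta$, Lemma D.2, and (16):

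$$\begin{aligned}\|\mathcal G_{i,\eta}\|_{\rho_0}^2&\le b^2p_i^2\sum_{\ell=1}^{D+1}d^{(2\varepsilon/3+o(1))\ell}\left(\frac{\ell^{\ell-1}}{(\ell-1)!}\right)^2(\Lambda Q)^{\ell-1}\\&\le p_i^2\sum_{\ell\ge1}d^{\varepsilon\ell}(\Lambda Q)^{\ell-1}\ \le\ 2d^\varepsilon p_i^2.\end{aligned}$$

Here we used $\ell^{\ell-1}/(\ell-1)!\le e^{\ell-1}$ and $\Lambda Q\le d^{-3\varepsilon+o(1)}$.

If $\eta$ is atypical, use the first bound of Lemma D.2 instead. There are at most $d^{D+1}$ sets $U$, so $\|\mathcal G_{i,\eta}\|_{\rho_0}^2\le d^{C(D+1)}$. This is $e^{o(k)}$ by (8), while atypical vectors have $\mu$-measure at most $e^{-ck}$. Consequently,

$$B_i^2:=\int\|\mathcal G_{i,\eta}\|_{\rho_0}^2\,\mu(d\eta)\le2d^\varepsilon p_i^2+e^{-ck/2}.$$

Since $\alpha\le\theta$,

$$\sum_{i\notin H}B_i^2\le2d^\varepsilon Q+de^{-ck/2}=o(k).\tag{19}$$

Every $s_e$ in $\mathcal G_{i,\eta}$ has an endpoint outside $S_\eta$, so Lemma D.3(a) applies. Together with (17) and Cauchy–Schwarz, it yields

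$$\left|\int v(\xi_i)\,\mathbb E_\xi f\ \mu(d\xi)\right|\le B_i\left(\int\mathbb E_\xi f^2\,\mu(d\xi)\right)^{1/2}.$$

Because $x^2-2B_ix\ge-B_i^2$ for every real $x$,

$$\int\mathbb E_\xi\big(f-v(\xi_i)\big)^2\,\mu(d\xi)\ge\int v(\xi_i)^2\,\mu(d\xi)-B_i^2.$$

Now take any $f_1,\dots,f_d\in\mathcal P_D$ and sum this inequality over $i\notin H$. The omitted indices satisfy $\sum_{i\in H}v(\xi_i)^2\le b^2Q=o(k)$. Restricting the posterior to $\mu$ can only decrease the squared error. Averaging over good $(y,z)$ and using (19), we obtain

$$\mathbb E\sum_i\big(f_i-v(\xi_i)\big)^2\ge\mathbb E\left[\mathbf 1\{(y,z)\text{ good},\ |S|\le2k\}\sum_iv(\xi_i)^2\right]-o(k),$$

where the $o(k)$ term does not depend on $f_1,\dots,f_d$.

The indicator equals one with probability $1-o(1)$, and $k^{-1}\sum_iv(\xi_i)^2\to1$ in probability. The right-hand side is therefore at least $(1-o(1))k$. The zero estimator has error exactly $k$, so $\mathrm{MMSE}_D(u)\to1$ and $\mathrm{MMSE}_D(w)\to1$. $\square$
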